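# Compressed Reasoning in a Peer-to-Peer Setting: Exponential Lower Bounds for Tree-like Derivations and for Zres

Claude

*Autonomous unpublished manuscript*

## Abstract

The peers of an inference system can exchange decision diagrams instead of single clauses, and one small diagram can stand for exponentially many clauses. We prove two unconditional limits on this technique. In the first, messages are OBDDs, free BDDs, decision-DNNFs or SDDs, each with its own variable order, and a step may produce any consequence of a bounded number of messages. We construct polynomial-size networks over $N$ variables on which every refutation that is tree-like, or has depth at most $cN$ for a small constant $c$, has size $2^{\Omega(N)}$. This gives an exponential lower bound for tree-like OBDD refutations with weakening and unrestricted reordering, where earlier bounds allowed only logarithmically many orders. The second result concerns Zres, which eliminates variables from compressed sets of clauses. On random $k$-CNF formulas over $n$ variables, with $k\ge10$ and a sufficiently large constant density, it needs space $2^{\Omega(n)}$ with high probability, for every elimination order and every diagram order.

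## 1. Introduction

In a peer-to-peer inference system, a propositional theory is spread over peers that reason by exchanging messages. The algorithm DeCA of Adjiman, Chatalic, Goasdoué, Rousset, and Simon (2006) sends one clause at a time, and their experiments show how fast the number of clauses grows. They propose sending compressed sets of clauses instead, as manipulated by the solver Zres (Chatalic & Simon, 2000; Simon & del Val, 2001). Compression can save an exponential factor, so lower bounds for resolution say nothing about this proposal.

In this paper, we ask how far compression can go. The peer-to-peer setting adds a specific difficulty. Peers have no reason to agree on a variable order, and each may reorder what it receives. The known lower bounds for diagrams with weakening fix a partition of the variables that suits all the orders in use. No such partition exists once there are many orders. For tree-like refutations, the best previous bound allows $\varepsilon\log N$ orders on $N$ variables (Buss, Itsykson, Knop, Riazanov, & Sokolov, 2021).

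Our main contribution removes this restriction. We prove a $2^{\Omega(N)}$ lower bound for tree-like derivations in which every message has its own order, or none at all, and every step is an arbitrary sound inference from a bounded number of premises. Messages may also be reused freely, provided the depth is at most $cN$. The proof builds one signed measure on assignments that is almost nonnegative on all small diagrams, whatever their order. Each inference is checked against this measure separately, so different inferences need no common partition.

That result concerns diagrams that represent the models of a message. Zres uses diagrams that represent its clauses, and these can be exponentially smaller. Our second contribution is a $2^{\Omega(n)}$ lower bound for Zres on random $k$-CNF formulas, for $k\ge10$ and large constant density. It holds for circuits more general than the diagrams of Zres.

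Section 2 defines the two forms of compression. Section 3 proves the lower bound for derivations, and Section 4 the lower bound for Zres. Section 5 discusses related work and the origin of our tools. Section 6 states what remains open.

## 2. Compressed Reasoning in Peer-to-peer Inference Systems

A peer-to-peer inference system (P2PIS) is a finite family of sets of clauses, the *local theories*, interpreted as their conjunction. In our networks, any two peers with a common variable are acquainted through it. This satisfies the completeness condition of Adjiman et al. (2006). If a P2PIS is satisfiable but contradicts an input literal $p$, the empty clause is the only proper prime implicate of $p$.

### 2.1 Syntax and Semantics

A *DNNF* is a circuit of $\wedge$ and $\vee$ gates over literals and constants, in which the inputs of each $\wedge$ gate mention disjoint sets of variables. It is *deterministic* if no assignment satisfies two inputs of an $\vee$ gate (Darwiche & Marquis, 2002). The size of a circuit counts its gates and wires.

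**Definition 1 (Compiled size)** *The compiled size of a Boolean function $f$ is the least $S$ such that both $f$ and $\neg f$ have deterministic DNNFs of size at most $S$.*

A function with an OBDD, a free BDD, a decision-DNNF or an SDD of size $s$ has compiled size $O(s)$. For decision-DNNFs, use $\neg(f\wedge g)=\neg f\vee(f\wedge\neg g)$.

**Definition 2 (Set circuit)** *A set circuit computes a set of clauses. Its inputs are the empty set, the set containing only the empty clause, and sets containing one unit clause. Its gates are unions and distributions $\mathcal A\otimes\mathcal B=\{C\vee C'\mid C\in\mathcal A,\ C'\in\mathcal B\}$. No literal may occur below both inputs of a distribution gate.*

Zres stores clauses in a zero-suppressed decision diagram (ZBDD). A node labelled by a literal $\ell$ denotes $\mathit{low}\cup(\{\ell\}\otimes\mathit{high})$. Hence a ZBDD is a set circuit of linear size, for any order on the literals.

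### 2.2 The Reasoning Procedures

**Definition 3 (Refutation)** *A refutation of fan-in $t$ of a P2PIS and a literal $p$ is a finite rooted acyclic graph whose nodes are labelled by Boolean functions, such that:*

- *each leaf is labelled by $p$ or by a consequence of one local theory;*
- *every other node has at most $t$ premises, and its label follows from their conjunction;*
- *the root is labelled by false.*

*Its cost is the sum of the compiled sizes of its labels. It is tree-like if each node is used as a premise at most once.*

The nodes are the messages and the intermediate results of the peers. We impose no restriction on routing, and the computation needed to find a step is free.

Such semantic steps would be too generous for set circuits, since the whole input already has a small one. For set circuits we study the procedure that Zres runs.

**Definition 4 (Elimination)** *Eliminating a variable $x$ replaces the clauses that mention $x$ by all their non-tautological resolvents on $x$. A result of eliminating a set $V$ is obtained by eliminating its variables in any order, deleting subsumed clauses at will.*

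### 2.3 Example

We use the following theorem (Alon, 2021). For every $D\ge3$ and $\eta>0$, and every large $R$ with $RD$ even, one can construct in polynomial time a simple $D$-regular graph on $R$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+\eta$.

Take such a cubic graph with $n$ vertices and $m=3n/2$ edges. Let $\partial U$ be the set of edges leaving a vertex set $U$. For small $\eta$, we have $|\partial U|\ge|U|/20$ whenever $|U|\le n/2$.

Give each edge $j$ a variable $z_j\in\{1,-1\}$, and write $z^J=\prod_{j\in J}z_j$. Fix a vertex $v_0$, and let $c(U)=-1$ if $v_0\in U$ and $c(U)=1$ otherwise. Each vertex $v$ is a peer holding the constraint
$$z^{\partial\{v\}}=c(\{v\}).\tag{1}$$

Multiplying all these constraints gives $1=-1$. Resolution needs exponentially many clauses to refute such formulas (Urquhart, 1987). With compression, the peers can speak in turn. After the peers in $U$ have spoken, the message is $z^{\partial U}=c(U)$, which has a linear-size OBDD in every order. This is a tree-like refutation of polynomial cost.

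## 3. Lower Bound for Compiled Messages

We encode the variables of the example so that no order helps. Section 3.1 describes the networks, Section 3.2 the signed measure, and Section 3.3 the proof.

### 3.1 The Networks

Fix $t\ge2$, and put $\gamma=2^{-t-2}$ and $\delta=2^{-15}$. For large even $n$, let
$$b=2\lceil32\log_2(2m)\rceil,\qquad G=\mathbb F_2^b,\qquad R=bm.$$
Define $g:G\to\{1,-1\}$ by $g(u)=(-1)^{u_1u_2+\dots+u_{b-1}u_b}$. All its Fourier coefficients have absolute value $2^{-b/2}$.

Take a $D$-regular graph on the $R$ coordinates of $G^m$, with nontrivial eigenvalues at most $D\sqrt{\gamma\delta}/4$ in absolute value. Here $D\ge8(t+3)/\delta^2$ is a sufficiently large even constant. For each coordinate $i$ and each subset $Q$ of its neighbours, introduce a Boolean variable $x_{i,Q}$. There are $N=2^DR=\Theta(n\log n)$ such variables. Define
$$L:\mathbb F_2^N\to G^m,\qquad Lx=\sum_{i,Q}x_{i,Q}\mathbf 1_Q.$$
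This map is onto, since all singletons occur among the sets $Q$. Each coordinate of $Lx$ depends on a bounded number of variables.

Let $P_v(x)$ be constraint (1) with $z_j=g((Lx)_j)$. In the P2PIS $\Gamma_n$, peer $v$ holds the canonical CNF of $P_v$, and a fresh literal $\neg p$ is added to each clause of peer $v_0$.

Each peer has $O(\log n)$ variables and $n^{O(1)}$ clauses, and each variable belongs to at most $2D$ peers. The system is constructible in polynomial time. It is satisfied by $x=0$ and $p=\mathit{false}$, and it contradicts $p$.

### 3.2 The Signed Measure

Let $d$ be the largest even integer not exceeding $n/80$. Call a vertex set *small* if it has at most $n/4$ elements. For an edge set $J$ with $|J|\le d$, put $a_J=c(U)$ if $J=\partial U$ for a small $U$, and $a_J=0$ if there is no such $U$.

Suppose that $U,U'$ are small and have their boundaries inside a set $I$ of at most $d$ edges. Expansion gives $|U\triangle U'|\le20d\le n/4$, and $U=U'$ if the boundaries are equal. So $a_J$ is well defined, and the small sets with boundary in $I$ form a group under $\triangle$. For $z\in\{1,-1\}^I$, the quantity
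$$\pi_I(z)=\sum_{K\subseteq I}a_Kz^K$$
is the sum of the character $U\mapsto c(U)z^{\partial U}$ over this group. Therefore
$$\pi_\emptyset=1,\qquad\pi_I(z)\ge0,\qquad\pi_{\partial\{v\}}(z)=0\ \text{ if $z$ violates (1) at $v$}.\tag{2}$$

For $y\in G^m$, let $\chi_J(y)=\prod_{j\in J}g(y_j)$. With $x$ uniform, define
$$W(y)=\sum_{|J|\le d}a_J\chi_J(y),\qquad\Phi(f)=\mathbb E_x\big[f(x)\,W(Lx)\big].$$
We identify sets of assignments with their indicator functions. Finally, put
$$\varepsilon=2^{-bd/32},\qquad\varepsilon'=2^{2\delta R}\varepsilon.$$
Since $d\ge m/200$, we have $\varepsilon\le\varepsilon'\le2^{-R/11000}=2^{-\Omega(N)}$.

**Definition 5 (Box)** *A $\theta$-box is a set of assignments that is a Cartesian product over some partition of the variables into parts of size at most $\theta$.*

### 3.3 The Lower Bound

**Theorem 1** *For every $t\ge2$ there is $c>0$ such that, for all large even $n$, every refutation of fan-in $t$ of $\Gamma_n$ and $p$ that is tree-like, or has depth at most $cN$, has cost at least $2^{cN}$.*

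Proof: Set $p$ to true in all labels. Give each leaf, as its premise, a function $P_v$ that implies it. These functions have compiled size $N^{O(1)}$. Unfold the refutation into a tree with $K$ nodes, and let $S$ be the largest compiled size of a label.

**Root and leaves.** The vector $Lx$ is uniform, and $|\mathbb E\,g|=2^{-b/2}$. Lemma 3 with $I=\emptyset$ gives $\Phi(1)\ge1/4$. Now condition on any values of $Lx$ on $I=\partial\{v\}$ that violate $P_v$. By (2) and Lemma 3, the conditional mean of $W$ is at most $8\varepsilon$. Hence $\Phi(1-P_v)\le8\varepsilon$.

**Inferences.** Let $\theta=\lfloor N/(3(t+1)4^{t+2})\rfloor$. By Lemma 1, each label and each negated label is a disjoint union of at most $T=(SN)^{O(1)}$ many $\theta$-boxes.

Consider a node labelled $h$ with premises $f_1,\dots,f_s$. By soundness, the function
$$\sigma=\sum_{i=1}^s(1-f_i)-(1-h)$$
takes values in $[0,t]$. It is determined by the values of $h,f_1,\dots,f_s$. It is therefore a linear combination, with coefficients in $[0,t]$, of at most $(2T)^{t+1}$ intersections of at most $t+1$ boxes. Lemma 2 gives
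$$\Phi(\sigma)\ge-t(2T)^{t+1}\varepsilon'.$$

**Summation.** Summed over the inner nodes of the tree, the functions $\sigma$ telescope to $\sum_{\text{leaves}}(1-P_v)-1$. Thus
$$\tfrac14\le K\big(8\varepsilon+t(2T)^{t+1}\varepsilon'\big),$$
and so $K\,(SN)^{O(1)}\ge2^{\Omega(N)}$. For a tree-like refutation, $K$ is at most twice the cost. For one of depth at most $cN$, we have $K\le t^{cN+2}$. Both claims follow when $c$ is small enough. □

Conjunction, projection, weakening and reordering of OBDDs are sound steps with at most two premises. Taking $t=2$ gives the following.

**Corollary 1** *There are polynomial-time constructible unsatisfiable CNF formulas, with $N$ variables and $N^{O(1)}$ clauses of length $O(\log N)$, whose tree-like OBDD refutations with conjunction, weakening and unrestricted reordering have size $2^{\Omega(N)}$.*

We now prove the lemmas.

**Lemma 1** *Let $2\le\theta\le N$. The models of a DNNF of size $S$ over $N$ variables form a union of at most $(c_0SN)^{3N/\theta}$ many $\theta$-boxes, where $c_0$ is an absolute constant. If the DNNF is deterministic, the boxes can be taken disjoint.*

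Proof: Make all gates binary and propagate constants. Smooth the circuit, so that the inputs of each $\vee$ gate mention the same variables and the root mentions all of them. These standard operations preserve determinism and give size $S_1\le c_0SN$. Unless the circuit is false, every gate is now satisfiable.

Consider such a circuit over $r>\theta$ variables. Call a gate *heavy* if it mentions more than $2r/3$ variables. At each heavy $\wedge$ gate, designate an input with the most variables. Given a model, descend from the root, following a true input at $\vee$ gates and the designated input at $\wedge$ gates. Stop at the first gate $h$ that is not heavy. It mentions between $r/3$ and $2r/3$ variables.

Fix $h$, and modify each heavy $\wedge$ gate whose designated input is not heavy. If that input is $h$, replace the gate by its other input. Otherwise replace the gate by false. After propagating constants, we obtain a smooth DNNF $C_h$ of size at most $S_1$ over the variables not mentioned by $h$. The models having a descent to $h$ are exactly the product of the models of $h$ and those of $C_h$.

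Suppose the circuit is deterministic. Descents are then unique, so these products are disjoint. Moreover, $C_h$ is deterministic: an assignment satisfying two inputs of an $\vee$ gate would do so in the original circuit once extended by a model of $h$.

Apply the construction recursively to both factors. Every factor has more than $\theta/3$ variables, and induction bounds the number of boxes by $S_1^{3r/\theta-1}$. □

**Lemma 2** *If $\theta\le N/(3(t+1)4^{t+2})$, every intersection $E$ of at most $t+1$ many $\theta$-boxes satisfies $\Phi(E)\ge-\varepsilon'$.*

Proof: By repeating boxes, assume that there are exactly $t+1$. Colour every part of their $t+1$ partitions red or blue, independently and uniformly. Let $A$ be the set of variables whose parts are all red, and $B$ the set whose parts are all blue.

Each of $|A|$ and $|B|$ has mean $2\gamma N$. Each has variance at most $(t+1)\theta N$, since variables that share no part behave independently. By Chebyshev's inequality, each is below $\gamma N$ with probability at most $1/3$. Fix a colouring with $|A|,|B|\ge\gamma N$.

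No part meets both $A$ and $B$. After fixing the remaining variables, $E$ therefore becomes a product $E_A\times E_B$, and $Lx=L_Ax_A+L_Bx_B+y_0$ for a constant $y_0$. Put
$$\varphi(u)=2^{(1-\delta)R}\Pr[x_A\in E_A,\ L_Ax_A+y_0=u],$$
$$\psi(v)=2^{(1-\delta)R}\Pr[x_B\in E_B,\ L_Bx_B=v].$$
By Lemma 4, both functions take values in $[0,1]$. The conditional mean of $E(x)W(Lx)$ equals
$$2^{2\delta R}\cdot2^{-2R}\sum_{u,v}\varphi(u)\psi(v)W(u+v).$$
This bilinear expression is minimized by $\{0,1\}$-valued functions, so Lemma 5 bounds it below by $-\varepsilon'$. Average over the fixed variables. □

**Lemma 3** *Let $y$ be a random element of $G^m$ that is constant on a set $I$ of at most $d/2$ edges, and let $z=(g(y_j))_{j\in I}$. Suppose that $|\mathbb E\chi_J(y)|\le2^{-b|J|/4}$ for every $J$ disjoint from $I$. Then*
$$|\mathbb EW(y)-\pi_I(z)|\le\pi_I(z)/2+2^{|I|}\varepsilon.$$

Proof: Write $\mathbb EW(y)=\sum_{J\cap I=\emptyset}w_J\,\mathbb E\chi_J(y)$, where
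$$w_J=\sum_{K\subseteq I,\ |K|+|J|\le d}a_{K\cup J}\,z^K.$$
We have $w_\emptyset=\pi_I(z)$, and always $|w_J|\le2^{|I|}$. If $|J|\le d/2$, then $w_J$ is a Fourier coefficient of the nonnegative function $z'\mapsto\pi_{I\cup J}(z,z')$, whose mean is $\pi_I(z)$. In that case $|w_J|\le\pi_I(z)$.

Put $\tau=m2^{-b/4}\le2^{-b/8}$. There are at most $m^s$ sets $J$ of size $s$. Those with $1\le|J|\le d/2$ contribute at most $\pi_I(z)\sum_{s\ge1}\tau^s\le\pi_I(z)/2$ in absolute value. The larger ones contribute at most $2^{|I|}\tau^{d/2}\le2^{|I|}\varepsilon$. □

**Lemma 4** *For every set $A$ of at least $\gamma N$ variables, the restriction $L_A$ has rank at least $(1-\delta)R$.*

Proof: Call a coordinate $i$ *good* if $A$ contains at least $\gamma2^{D-1}$ of the variables $x_{i,Q}$. At least $\gamma R/2$ coordinates are good. For a good $i$, the corresponding columns are distinct vectors supported on the neighbourhood of $i$. They span a subspace of codimension at most $\log_2(2/\gamma)=t+3$ among the vectors with that support.

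We cover coordinates greedily by neighbourhoods of good coordinates. While at least $\delta R/2$ remain uncovered, the expander mixing lemma gives a good $i$ with $s\ge\delta D/4$ uncovered neighbours. All previously chosen columns vanish on these neighbours. Adding the columns of $i$ that belong to $A$ thus raises the rank by at least $s-(t+3)$.

There are at most $4R/(\delta D)$ rounds. The final rank is at least
$$(1-\delta/2)R-\frac{4(t+3)R}{\delta D}\ge(1-\delta)R.\qquad\square$$

**Lemma 5** *For all $X,Y\subseteq G^m$,*
$$\langle X,Y\rangle:=2^{-2R}\sum_{u\in X,\,v\in Y}W(u+v)\ge-\varepsilon.$$

Proof: Let $\mu=2^{-2R}|X||Y|$. Suppose that $X$ and $Y$ are each constant on a set $I$ of edges, and put
$$w(X,Y,I)=\mu^{1/2}\,2^{-(7b/8+1)|I|}.$$
We prove $\langle X,Y\rangle\ge-\varepsilon\,w(X,Y,I)$ by induction on $|X|+|Y|+m-|I|$. The case $I=\emptyset$ gives the lemma.

We may assume that $X$ and $Y$ are nonempty. Let $u\in X$ and $v\in Y$ be independent and uniform. Since $\mu\le2^{-2b|I|}$,
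$$\mu\le w\,2^{-(b/8-1)|I|}.\tag{3}$$

- Suppose that $|I|>d/2$. We have $|W|\le(2m)^d\le2^{bd/64}$ and $b/8-1\ge7b/64$. By (3), $|\langle X,Y\rangle|\le w\,2^{-5bd/128}\le\varepsilon w$.

- Suppose that $|I|\le d/2$ and that, for every $J$ disjoint from $I$, neither $u_J$ nor $v_J$ takes any value with probability above $2^{-3b|J|/4}$. Their probability vectors then have Euclidean norm at most $2^{-3b|J|/8}$. The matrix $(g(\alpha+\beta))_{\alpha,\beta\in G}$ has operator norm $2^{b/2}$. Taking tensor powers gives $|\mathbb E\chi_J(u+v)|\le2^{-b|J|/4}$. Lemma 3 and (3) yield $\langle X,Y\rangle\ge-\mu2^{|I|}\varepsilon\ge-\varepsilon w$.

- Otherwise, by symmetry, there are a nonempty $J$ disjoint from $I$ and a value $\alpha$ with $\rho=\Pr[u_J=\alpha]>2^{-3b|J|/4}$. Let $X_\alpha$ and $Y_\beta$ be the subsets of $X$ and $Y$ with values $\alpha$ and $\beta$ on $J$. Split $X\times Y$ into $(X\setminus X_\alpha)\times Y$ and the products $X_\alpha\times Y_\beta$ for $\beta\in G^J$. For the first piece,
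$$w(X\setminus X_\alpha,Y,I)=\sqrt{1-\rho}\,w\le(1-\rho/2)\,w.$$
For the others, the Cauchy–Schwarz inequality gives
$$\sum_\beta w(X_\alpha,Y_\beta,I\cup J)\le\sqrt\rho\;2^{b|J|/2}\,2^{-(7b/8+1)|J|}\,w\le\frac\rho2\,w.$$
Apply the induction hypothesis to every piece and add. □

## 4. Lower Bound for Compressed Sets of Clauses: the Zres Procedure

A random $k$-CNF formula of density $\Delta$ has $\lceil\Delta n\rceil$ independent uniform clauses, each on $k$ distinct variables among $n$. In this section, $\beta=\Delta^{-2/5}$, $v=\lfloor\beta n\rfloor$ and $h=\lfloor v/100\rfloor$.

Given a set $V$ of variables and a consistent set $\Lambda$ of literals over the other variables, a clause is *activated* if all its literals outside $V$ belong to $\Lambda$. We write $F[\Lambda]$ for the set of $V$-parts of the activated clauses of $F$.

**Theorem 2** *For every $k\ge10$ and every sufficiently large constant $\Delta$, there is $c>0$ such that a random $k$-CNF formula $F$ of density $\Delta$ has the following property with probability $1-o(1)$. For every set $V$ of $v$ variables, every result of eliminating $V$ from $F$ requires set circuits of size at least $2^{cn}$.*

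Proof: Assume that $F$ satisfies Lemma 6, and let $F'$ be a result of eliminating $V$.

A resolvent on a variable of $V$ is activated exactly when both its parents are. Since $\Lambda$ is consistent, an activated resolvent is tautological exactly when its $V$-part is. A clause that subsumes an activated clause is also activated. Hence elimination and deletion preserve the satisfiability of $F[\Lambda]$, and
$$F[\Lambda]\text{ is unsatisfiable}\iff\Lambda\text{ contains a clause of }F'.\tag{4}$$

Take a set circuit of size $S$ for $F'$. Replace unions by $\vee$, distributions by $\wedge$, and each unit clause $\ell$ by a Boolean variable meaning $\ell\in\Lambda$. The result is a DNNF for the right-hand side of (4). By Lemma 7, fixing some of its inputs gives a DNNF of size at most $S$ for the vertex covers of the multigraph $H$ described there.

Let $\theta=\lfloor\min(\sigma n/6,h)\rfloor$, with $\sigma$ as in Lemma 6. By Lemma 1, these vertex covers form a union of $(Sn)^{O(1)}$ many $\theta$-boxes.

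Consider a nonempty box. Fewer than $12h$ edges of $H$ lie inside its parts, so more than $6h$ join different parts. Each such edge has an endpoint that belongs to every cover in the box, since otherwise the product would contain a set missing both endpoints. The box therefore forces at least $6h/41$ vertices into the cover.

Now mark each vertex independently with probability $1/2$, and omit the marked vertices that have no marked neighbour. The remaining vertices form a cover. Each vertex is omitted with probability at least $2^{-42}$, independently for vertices at pairwise distance at least three. The forced vertices include $\Omega(h)$ vertices that are this far apart. Each box thus has probability $2^{-\Omega(n)}$, and $S\ge2^{\Omega(n)}$ follows. □

The function in (4) is not constant. So a run of Zres cannot reach the empty clause or the empty set before eliminating $v$ variables, and it must store a diagram of size $2^{\Omega(n)}$.

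**Lemma 6** *Under the assumptions of Theorem 2, there is $\sigma>0$ such that the following hold with probability $1-o(1)$.*

1. *Any two clauses share at most two variables.*
2. *Any $r$ clauses, $1\le r\le kv$, mention more than $(k-4)r$ variables.*
3. *Any $r$ clauses, $1\le r\le\sigma n$, mention more than $(k-5/4)r$ variables.*
4. *Let $|Z|\le3kv$, and let $X_1,\dots,X_j\subseteq Z$ be disjoint sets of at least $h$ variables, with $1\le j\le3$. For any prescribed signs, some clause has one variable in each $X_i$, with its prescribed sign, and all its other variables outside $Z$.*

Proof: The expected number of pairs violating item 1 is $O(1/n)$.

Let $a\in\{4,5/4\}$ and $s=\lfloor(k-a)r\rfloor$. The probability that some $r$ clauses lie within $s$ variables is at most
$$\binom{\lceil\Delta n\rceil}{r}\binom ns\Big(\frac sn\Big)^{kr}\le\Big(C_k\Delta\,(r/n)^{a-1}\Big)^r,$$
where $C_k$ depends only on $k$. For $a=4$ and $r\le kv$, the base is $O_k(\Delta^{-1/5})$. For $a=5/4$ and $r\le\sigma n$, it is at most $1/2$ if $\sigma$ is small. In both cases the sum over $r$ is $o(1)$.

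One instance of item 4 fails with probability $\exp(-\Omega_k(\Delta\beta^3n))$, and there are $\exp(O_k(\beta\log(1/\beta)\,n))$ instances. Since $\Delta\beta^2=\Delta^{1/5}$, the union bound succeeds for large $\Delta$. □

**Lemma 7** *Suppose that $F$ satisfies Lemma 6 and $|V|=v$. There is a loopless multigraph $H$ on a set $Y$ of $4h$ vertices with the following properties.*

- *It has at least $18h$ edges and maximum degree at most $41$.*
- *Any $s$ vertices, $1\le s\le\sigma n/6$, span fewer than $3s$ edges.*
- *There are a set of literals $\Lambda_0$ and further literals $\ell_y$ for $y\in Y$, all on distinct variables outside $V$, such that $F[\Lambda_0\cup\{\ell_y\mid y\in U\}]$ is unsatisfiable exactly when $U\subseteq Y$ is a vertex cover of $H$.*

Proof: By item 2, at most $v/6$ clauses lie inside $V$, and by Hall's theorem they have distinct representative variables. Reserve these variables to satisfy them. Let $V'$ be the rest of $V$, so that $|V'|\ge69h$.

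**Selecting clauses.** We select at most $2v$ clauses, one at a time. Their literals outside $V$ are called *tags*. Let $T$ consist of $V$ and the variables of the tags selected so far, so that $|T|\le2kv$. Let $Z$ consist of $T$ and the variables of all clauses having at least $k-2$ variables in $T$.

Any $r$ such clauses mention at most $|T|+2r$ variables. By item 2 and $k\ge10$, there are at most $|T|/4$ of them. Hence $|Z|\le3kv$.

We only select clauses with one to three variables in $V'$ and all others outside the current $Z$. Tags therefore lie on distinct variables. Moreover, every clause within $T$ is either selected or inside $V$. Indeed, by item 1, another clause completed by new tags would have had $k-2$ variables in the previous $T$, and so all its variables in the previous $Z$. Item 4 supplies a selectable clause for any disjoint subsets of $V'$ of size at least $h$. We write selected clauses by their $V$-parts.

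**Facts and implications.** Take three disjoint pools in $V'$, of sizes $5h$, $22h$ and $42h$. Each round below can continue while at least $h$ of its variables remain unserved.

- In the first pool, select a clause $\to y$ for $4h$ variables. They form $Y$, which we split into halves $Y_1$ and $Y_2$.
- In the second pool, select $\to a$ for $21h$ variables, and then $a\to\bot$ for $20h$ of those. The latter form $A$.
- In the third pool, select a clause $y\to b$ with $y\in Y_1$ for $41h$ variables $b$. Then select one with $y\in Y_2$ for $40h$ of those. The latter form $B$. We use each $y$ at most $41$ times. This is possible because, before each selection, at least $h$ variables of the relevant half have been used fewer than $41$ times.

**A long chain.** Run a depth-first search on $A$. If the stack is empty, push any unvisited variable. If $a$ is on top, look for a selectable clause $a\wedge b\to a'$ with $a'$ unvisited and $b\in B$ not yet used by the search. If there is one, select it and push $a'$. Otherwise pop $a$. Stop when exactly $h$ variables are unvisited.

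At least $21h$ variables of $B$ remain unused. If $h$ variables had been popped, item 4 would give a selectable clause from a popped variable to an unvisited one. Since $Z$ only grows, that clause would have prevented the pop. So the stack is a chain $a_0,\dots,a_r$ with $r\ge18h$, linked by clauses $a_{i-1}\wedge b_i\to a_i$. In total we have selected at most $145h\le2v$ clauses.

**The multigraph.** For each $b_i$, let $H$ have an edge between the two variables $y$ for which $y\to b_i$ was selected. Suppose that $s\le\sigma n/6$ vertices span $3s$ edges. The corresponding $6s$ clauses mention at most
$$s+3s+6s(k-2)=6s(k-4/3)$$
variables, contradicting item 3.

Let $\ell_y$ be one tag of the clause $\to y$. Let $\Lambda_0$ contain the other tags of these clauses, together with all tags of $\to a_0$, of $a_r\to\bot$, of the chain, and of the clauses $y\to b_i$. Apart from the clauses inside $V$, which are satisfied separately, the activated $V$-parts form a Horn theory. It derives $\bot$ exactly when it derives every $b_i$, that is, when $U$ is a vertex cover. □

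## 5. Related Work

Section 5.1 compares our results with earlier lower bounds, and Section 5.2 credits the techniques we use.

### 5.1 Related Work on Compressed Reasoning

Atserias, Kolaitis, and Vardi (2004) introduced OBDD refutations. With weakening and a single order, exponential lower bounds are due to Segerlind (2007) for tree-like refutations and to Krajíček (2008) for general ones. Itsykson, Knop, Romashchenko, and Sokolov (2020) added reordering. They proved lower bounds without weakening, and for a class of algorithms with projection on satisfiable inputs. Buss, Itsykson, Knop, and Sokolov (2018) showed that reordering increases the power of the system.

The closest result to Theorem 1 is that of Buss et al. (2021), who sought lower bounds for weakening combined with arbitrary reordering. Their tree-like bound uses multiparty communication complexity and allows $\varepsilon\log N$ orders. Corollary 1 allows any number. Theorem 1 also covers premises in different orders, and diagrams that have no order. Micun and Berkholz (2026) study proof systems based on structured circuits, and Theorem 1 applies to their tree-like SDD versions.

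Chatalic and Simon (2000) showed that Zres handles pigeonhole and Urquhart formulas far beyond the reach of explicit resolution. Random formulas need exponentially many clauses in resolution (Chvátal & Szemerédi, 1988), but this does not bound the size of a compressed clause set. We know of no earlier lower bound for Zres on random formulas that holds for all orders.

### 5.2 Related Work on Lower Bound Techniques

The coefficients $a_J$ are the standard pseudo-expectation for parity constraints (Grigoriev, 2001). Lemma 5 is a form of the approximation of rectangles by nonnegative juntas, due to Göös, Lovett, Meka, Watson, and Zuckerman (2016) and to Kothari, Meka, and Raghavendra (2017). Its proof adapts the decomposition of the latter paper. The map $L$ follows the expander-based codes of Alon, Bruck, Naor, Naor, and Roth (1992), and Razborov (2016) also substitutes overlapping parities into formulas.

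Lemma 1 iterates the rectangle decomposition of Bova, Capelli, Mengel, and Slivovsky (2016). The colouring in Lemma 2 comes from lower bounds for branching programs (Beame, Jayram, & Saks, 2001). Our new step is to combine these tools into one measure that serves all partitions, and to add it along a refutation.

For Theorem 2, the hardness of vertex covers for DNNFs goes back to Bova, Capelli, Mengel, and Slivovsky (2014). The depth-first search argument follows Krivelevich and Sudakov (2013).

## 6. Conclusion

Compiled messages do not make tree-like or shallow peer-to-peer reasoning efficient in general, even when every peer chooses its own representation and computes for free. Compressed clause sets do not make variable elimination efficient on random $k$-CNF formulas with $k\ge10$ and large constant density.

Three questions remain open. Theorem 1 does not cover refutations that both reuse messages and have unrestricted depth, because its error term is counted once per path. Its clauses have logarithmic length, and we do not know whether constant length suffices. Finally, Theorem 2 does not cover the clauses of length two and three used in the experiments of Adjiman et al. (2006).
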